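# A Sharp Mismatch-Time Condition for Sampled-Data Switched Linear Systems with Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a switched linear plant whose state and mode are sampled and whose input passes through a zero-order hold. The time during which the plant and controller modes differ is limited by an average ratio $L$ and a burst length $f$. Wakaiki and Yamamoto gave a sufficient condition on $L$ for ultimate boundedness under a finite-level static quantizer. Allowing the quantizer and the feedback law to be designed, we give a necessary and sufficient condition for ultimate boundedness with a decay rate independent of $f$. If it holds, a static quantizer with logarithmically many levels suffices. If it fails, no causal controller achieves this objective, even with exact measurements. Quadratic Lyapunov functions, fast sampling, and a limit on intersample switches are not required. We also find the least exponential rate at which the ultimate bound, relative to the dead zone, grows with $f$. This holds for all but countably many subcritical $L$, for nondegenerate plants that have a non-Hurwitz mode and that unrestricted switching can force to diverge exponentially. With boundedly many switches per sampling interval, the method also gives the exact average dwell-time threshold.

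## 1. Introduction

A controller connected to a plant through a digital network receives finitely many bits at isolated times. If the plant is a switched system, the controller has an inexact state and possibly an outdated mode. After a switch between two samples, it keeps applying an input intended for the previous mode. We ask how much of this mismatch can be tolerated, and how simple a controller that tolerates it can be.

Wakaiki and Yamamoto [1] studied this situation for finite-level static quantizers. They assume at most one switch per sampling interval and a common quadratic Lyapunov function for the quantized single-mode loops. Between two ellipsoids, this function decays at rate $C_P$ when the modes agree. Under a smallness condition on the sampling period, it grows at rate at most $D_P$ when they differ. Their main result [1, Theorem 3.8] gives ultimate boundedness when the mismatch has average ratio
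$$L<\frac{C_P}{C_P+D_P}.$$
For burst length $f$, the attractor is the inner ellipsoid enlarged by $\kappa=e^{(C_P+D_P)f/2}$, provided that this fits inside the outer one. The argument is of the activation-time type used in [2], and it has been extended to delayed measurements in [3]. Dynamic quantizers have been designed under slow-switching assumptions in [4], [5], [6]. The bounds on switching in these designs are sufficient ones, so they do not tell us whether a static quantizer tolerates less switching than a more elaborate controller.

Exact results are known for two related problems. For discrete-time systems under *unrestricted* switching, Hu, Shen, and Lee [7] studied the best stabilizing rate through seminorms and extremal norms. In that setting, Alves Lima, Della Rossa, and Girard [8] proved that memoryless feedback suffices. For systems *without control*, Della Rossa and Tanwani [9] proved converse Lyapunov theorems for a stability notion adapted to average dwell time. Our problem has both a control and a switching budget. The past then carries useful information, since it reveals how much of the budget remains, and a static quantizer has no record of it.

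We obtain three results.

1. We characterize the ratios $L$ for which ultimate boundedness can be achieved for every burst length with a common decay rate. They are the same for finite-level static quantizers as for arbitrary causal controllers with the same sampler and hold (Theorem 3.2). This holds for every plant and every sampling period.
2. We find the optimal exponent in place of $(C_P+D_P)/2$ for all but countably many subcritical $L$ (Theorem 3.12). Optimality is proved for nondegenerate plants that have a non-Hurwitz mode and that unrestricted switching can force to diverge exponentially.
3. When the number of switches per sampling interval is bounded, we obtain the corresponding exact threshold for the average dwell time (Theorem 4.1). An average dwell-time analysis was proposed as future work in [1].

In contrast to [1], where the quantizer and linear gains are given, we design the quantizer and the input assigned to each cell.

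Several ingredients are borrowed. Extremal norms and reduction to triangular form are standard for the joint spectral radius [10], and min-max norms are used in [7], [8]. Logarithmic quantization is due to Elia and Mitter [11]. Our destabilizing signal prices mismatch according to a virtual backlog, which adapts the drift-plus-penalty method of queueing theory [12]. Memoryless strategies against several mean-payoff objectives on finite graphs [13] suggested the form of the result.

Section 2 describes the closed loop and the objective. Section 3 proves the results on total mismatch time, and Section 4 treats average dwell time. Section 5 gives two examples, and Section 6 concludes. Three auxiliary proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{dist}$ for the Euclidean distance, and $\mathcal B(r)$ for the closed ball of radius $r$ about the origin. A *family* of subspaces $E=(E^q)$ or of seminorms $V=(V^q)$ has one member for each mode $q$. Inclusions and inequalities between families are memberwise.

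## 2. Quantized Sampled-Data Control of Switched Systems

### 2.1 Switched systems

The plant is
$$\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m, \tag{1}$$
where $\sigma$ is right-continuous and piecewise constant with values in a finite set $\mathcal P$. Let $\Lambda:=\max_p\|A_p\|$, and let $T_s>0$ be the sampling period.

Fix $\nu\in\{1,2,\dots,\infty\}$. All signals below have at most $\nu$ switches in each open sampling interval, where $\nu=\infty$ permits any finite number. The setting of [1] is $\nu=1$.

A *segment* is the restriction $w$ of such a signal to $[0,T_s]$. Let $\mathcal W_q$ be the set of segments with $w(0)=q$, and put $w^+:=w(T_s)$. Under a constant input $u$, the segment $w$ takes the state $x$ to
$$y_w(x,u):=\Phi_wx+\Gamma_wu .$$
The matrices $\Phi_w,\Gamma_w$ are bounded uniformly in $w$, with $\|\Phi_w\|\le e^{\Lambda T_s}$. They do not depend on $w^+$, which can be any mode because switches at sampling times are allowed.

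### 2.2 Controllers and quantizers

Write $x_k:=x(kT_s)$ and $q_k:=\sigma(kT_s)$. A *causal controller* holds an input $u_k$ on $[kT_s,(k+1)T_s)$, where $u_k$ is any function of the exact history of $x$ and $\sigma$ on $[0,kT_s]$. A *static quantized controller* has the form
$$u_k=\varphi\big(q_k,Q(x_k)\big), \tag{2}$$
where $Q$ takes finitely many values, called levels. The controller of [1] has $\varphi(q,x)=K_qx$.

For $0<\delta\le1$ and $0<r<R$, we call $Q$ a *$(\delta,r,R)$-quantizer* if
$$\|Q(x)-x\|\le\delta\|x\|+r\qquad(x\in\mathcal B(R)). \tag{3}$$
There is one that vanishes on $\mathcal B(r)$ and has at most $1+(1+4/\delta)^n\lceil\log_2(R/r)\rceil$ levels. Indeed, on each shell $2^jr<\|x\|\le2^{j+1}r$ that meets $\mathcal B(R)$, round to a maximal $\delta2^jr$-separated subset of the shell, and set $Q=0$ elsewhere. A comparison of volumes gives the count.

### 2.3 Total mismatch time

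Following [1], let $\mu(t,s)$ be the total time in $[s,t)$ during which $\sigma$ differs from its latest sampled value. Let $\mu(w)$ be the mismatch time of a segment. For $0<L\le1$, define the *excess* of $w$ by
$$\varepsilon(w):=\mu(w)-LT_s,\qquad\text{so that}\quad|\varepsilon(w)|\le\bar\varepsilon:=T_s .$$
We write $\varepsilon_k$ for the excess on the $k$th sampling interval. For $f\ge0$, let $\Sigma(L,f)$ be the set of signals with
$$\sum_{i=j}^{k-1}\varepsilon_i\le f\qquad(0\le j<k). \tag{4}$$
Let $\Sigma_0(L,f)$ consist of those that also satisfy $\mu(t,0)\le Lt$ for all $t>0$.

In [1], the last condition is combined with $\mu(t,s)\le f+L(t-s)$ for every mismatch instant $s$ and every $t>s$. Such signals lie in $\Sigma_0(L,f)$, as one sees by taking $s$ to be the first mismatch instant of a window. Conversely, (4) implies this inequality with $f+2T_s$ in place of $f$. The two descriptions therefore differ only by a shift of the burst length.

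**Definition 2.1.** A ratio $L$ is *tolerable* for a class of controllers if some $\alpha>0$ has the following property. For every $f\ge0$ there is $M\ge1$ such that, for all $R>r>0$, some controller in the class achieves
$$\|x(t)\|\le M\big(e^{-\alpha t}\|x(0)\|+r\big)\quad(t\ge0)\qquad\text{whenever } M(\|x(0)\|+r)\le R \tag{5}$$
for all $\sigma\in\Sigma_0(L,f)$.

Estimate (5) keeps the state in $\mathcal B(R)$ and brings it permanently into $\mathcal B(2Mr)$ within a uniform time. As in [1], the decay rate is independent of $f$, while the ultimate bound may depend on it.

## 3. Stabilization under Limited Mismatch Time

### 3.1 The exact condition

The following object replaces the quadratic Lyapunov function.

**Definition 3.1.** A *certificate* for the ratio $L$, with rate $\alpha\in\mathbb R$ and depth $\ell$, consists of

- subspaces $\{0\}=E_0^q\subset E_1^q\subset\dots\subset E_\ell^q=\mathbb R^n$ for each $q\in\mathcal P$,
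- seminorms $V_i^q$ on $E_i^q$ with kernel $E_{i-1}^q$, and
- *prices* $\theta_1,\dots,\theta_\ell\ge0$.

We require that, for all $i\geq 1$, $q$, and $x\in E_i^q$, there be an input $u$ such that every $w\in\mathcal W_q$ satisfies
$$y_w(x,u)\in E_i^{w^+},\qquad V_i^{w^+}\big(y_w(x,u)\big)\le e^{-\alpha T_s+\theta_i\varepsilon(w)}V_i^q(x). \tag{6}$$

Let $\alpha^*(L)$ be the supremum of the rates of certificates for $L$. The choice $u=0$ shows that $\alpha^*(L)\in[-\Lambda,\infty]$. A certificate remains valid when $L$ decreases, so $\alpha^*$ is nonincreasing. Put
$$L^*:=\sup\{L\in(0,1]:\alpha^*(L)>0\},\qquad \sup\emptyset:=0.$$

**Theorem 3.2.** Let $0<L\le1$.

**(a)** If $0<\alpha<\alpha^*(L)$, there is a map $\varphi$ with the following property. For every $f\ge0$ there are $\delta$ and $M$ such that, for all $R>r>0$ and every $(\delta,r,R)$-quantizer, the controller (2) achieves (5) for all $\sigma\in\Sigma(L,f)$.

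**(b)** If $\alpha>\alpha^*(L)$, there are $f\ge0$, $c>0$, and a proper subspace $E_*\subset\mathbb R^n$ with the following property. For every causal controller and every $x(0)$, some $\sigma\in\Sigma_0(L,f)$ gives
$$\|x_k\|\ge c\,e^{-\alpha kT_s}\operatorname{dist}(x(0),E_*)\qquad(k\ge0). \tag{7}$$

**(c)** The following are equivalent: $L$ is tolerable for static quantized controllers; $L$ is tolerable for causal controllers; $\alpha^*(L)>0$.

**Remark 3.3.** (1) In a certificate of depth one, we may replace every $V_1^q$ by the common norm $V=\max_qV_1^q$, because $w^+$ is arbitrary. With $C=\alpha+\theta_1L$ and $D=\theta_1-C$, condition (6) becomes
$$V(y_w(x,u))\le e^{-C(T_s-\mu(w))+D\mu(w)}V(x).$$
For $\theta_1>0$, the inequality $\alpha>0$ reads $L<C/(C+D)$. This is the ratio test of [1], imposed on an arbitrary norm over a whole sampling interval.

(2) If $\alpha^*(L)<0$, part (b) can be applied with $\alpha<0$. Every causal controller can then be made to diverge exponentially from almost every initial state.

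### 3.2 Stability analysis and worst-case switching

We first show that the inputs in (6) can be kept proportional to the state.

**Lemma 3.4.** For every family of subspaces $E$ there is a constant $C$ with the following property. Given $q,x,u$, there is $u'$ such that $\Gamma_w(u-u')\in E^{w^+}$ for all $w\in\mathcal W_q$ and
$$\|u'\|\le C\Big(\|x\|+\sup_{w\in\mathcal W_q}\operatorname{dist}\big(y_w(x,u),E^{w^+}\big)\Big).$$

*Proof.* The function $u\mapsto\sup_w\operatorname{dist}(\Gamma_wu,E^{w^+})$ is a seminorm. Its value at $u$ is at most $e^{\Lambda T_s}\|x\|$ plus the supremum in the statement. On the orthogonal complement of its kernel it is equivalent to $\|\cdot\|$. Take $u'$ to be the projection of $u$ onto that complement. ∎

**Lemma 3.5.** Given a certificate with rate $\alpha'$, there are seminorms $\hat V_i^q$ on $\mathbb R^n$, a map $\varphi$, and a constant $H$ such that each $\sum_i\hat V_i^q$ is a norm and $\|\varphi(q,x)\|\le H\|x\|$. Moreover, under (2), the numbers $v_{i,k}:=\hat V_i^{q_k}(x_k)$ satisfy
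$$v_{i,k+1}\le e^{-\alpha'T_s+\theta_i\varepsilon_k}v_{i,k}+H\sum_{j>i}v_{j,k}+H\|Q(x_k)-x_k\|. \tag{8}$$

*Proof.* Given $q$, decompose $x=\sum_jx^{(j)}$ with $x^{(j)}\in E_j^q\cap(E_{j-1}^q)^\perp$, and set $\hat V_i^q(x):=V_i^q(x^{(i)})$. This seminorm extends $V_i^q$, and the sum over $i$ is a norm.

Let $u^{(j)}$ be an input satisfying (6) for $x^{(j)}$. On $E_j^p$, the seminorms $V_j^p$ and $\operatorname{dist}(\cdot,E_{j-1}^p)$ are equivalent. Lemma 3.4, applied to $E_{j-1}$, therefore lets us take $\|u^{(j)}\|\le C'\|x^{(j)}\|$. Put $\varphi(q,x):=\sum_ju^{(j)}$. Then
$$y_w(x,\varphi(q,x))=\sum_jy_w(x^{(j)},u^{(j)}).$$
Apply $\hat V_i^{w^+}$ to this sum. The terms with $j<i$ vanish, and the term $j=i$ is bounded by (6). Each term with $j>i$ is at most a constant times $\hat V_j^q(x)$.

Finally, use this estimate at $\hat x=Q(x_k)$. The actual successor is $y_w(\hat x,\varphi(q_k,\hat x))+\Phi_w(x_k-\hat x)$, and seminorms are Lipschitz. This gives (8). ∎

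For the converse we regard $\sigma$ as chosen by an opponent. At a *position* $(q,x)$, the controller selects $u$, the opponent answers with $w\in\mathcal W_q$, and the next position is $(w^+,y_w(x,u))$. Against a causal controller, any strategy of the opponent generates a switching signal.

Call a family $E$ *invariant* if, for every $q$ and $x\in E^q$, some $u$ gives $y_w(x,u)\in E^{w^+}$ for all $w\in\mathcal W_q$. Fix such a family and a rate $\alpha$, and put $d^q(x):=\operatorname{dist}(x,E^q)$. For a price $\theta\ge0$ and a family of seminorms $W$, define
$$(\mathcal TW)^q(x):=\min_u\sup_{w\in\mathcal W_q}e^{\alpha T_s-\theta\varepsilon(w)}\,W^{w^+}\big(y_w(x,u)\big). \tag{9}$$
The supremum is a seminorm in $(x,u)$ on a finite-dimensional space. Hence the minimum is attained and is a seminorm in $x$. Set
$$U_0:=d,\qquad U_{k+1}:=\max\{d,\mathcal TU_k\},\qquad U_\infty:=\sup_kU_k .$$
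The $U_k$ increase with $k$, and their kernel is $E$ by invariance. We say that $\theta$ *extends* $E$ if $U_\infty^q(x)<\infty$ for some $q$ and some $x\notin E^q$. If no $\theta\ge0$ extends $E$, we call $E$ *terminal*.

**Lemma 3.6.** The sets $\hat E^q:=\{x:U_\infty^q(x)<\infty\}$ form an invariant family. Furthermore, $U_\infty^q$ is a seminorm on $\hat E^q$ with kernel $E^q$, and (6) holds with $(\hat E,U_\infty,\theta)$ in place of $(E_i,V_i,\theta_i)$.

*Proof.* A supremum of seminorms is a seminorm on the subspace where it is finite. It remains to prove (6), which includes invariance.

Let $x\in\hat E^q$, and let $u_k$ attain the minimum in $(\mathcal TU_k)^q(x)\le U_\infty^q(x)$. Since $U_k\ge d$ and $U_k$ vanishes on $E$, Lemma 3.4 lets us take the sequence $(u_k)$ bounded. Let $u$ be a limit point. For $j\le k$ and all $w\in\mathcal W_q$,
$$e^{\alpha T_s-\theta\varepsilon(w)}U_j^{w^+}(y_w(x,u_k))\le U_\infty^q(x).$$
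Let $k\to\infty$ along the subsequence, and then let $j\to\infty$. ∎

A *round* is a finite, nonempty run of consecutive steps whose end is decided by the opponent. Suppose that a round of $k$ steps leads from $(q,x)$, with $d^q(x)>0$, to $(p,y)$. We write $S$ for its total excess and define its *gain* by
$$G:=\log\frac{d^p(y)}{d^q(x)}+\alpha kT_s .$$

**Lemma 3.7.** (i) If $U_k^q(x)>\beta$, then from $(q,x)$ the opponent can force
$$\pi_jd^{q_j}(x_j)>\beta\quad\text{for some }j\le k,\qquad \pi_j:=\exp\Big(\alpha jT_s-\theta\sum_{i<j}\varepsilon_i\Big).$$

(ii) Suppose that no $\theta\in[0,\Theta]$ extends $E$. Then there is $\bar k$ such that, for every $\theta\in[0,\Theta]$ and every position outside $E$, the opponent can force a round of at most $\bar k$ steps with
$$G-\theta S\ge1. \tag{10}$$

*Proof.* (i) The opponent maintains $\pi_jU_{k-j}^{q_j}(x_j)>\beta$. It stops when $U_{k-j}$ equals $d$ at the current position, which happens at the latest for $j=k$. Otherwise $U_{k-j}$ equals $\mathcal TU_{k-j-1}$ there. By (9), every $u$ then has an answer that preserves the strict inequality.

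(ii) Replacing $\theta$ by $\theta'$ changes $U_k$ by at most the factor $e^{k\bar\varepsilon|\theta-\theta'|}$. Thus $U_k^q(x)$ is jointly continuous in $(\theta,x)$. Consider the compact set where $\theta\in[0,\Theta]$, $x\perp E^q$, and $\|x\|=1$. The increasing open sets $\{U_k^q>3\}$ cover it. Hence $U_{\bar k}\ge3d$ for some $\bar k$ and all $\theta\in[0,\Theta]$. Apply (i) with $\beta=e\,d^q(x)$, for which $j=0$ is impossible. ∎

These rounds may use too much mismatch. The next lemma gives the opponent a way to recover budget at bounded cost.

**Lemma 3.8.** Let $E$ be terminal, and let $\mathcal W_q^0\subset\mathcal W_q$ consist of the segments equal to $q$ on $[0,(1-L/2)T_s]$. There is $c_1>0$ such that, for all $q,x,u$, some $w\in\mathcal W_q^0$ satisfies $d^{w^+}(y_w(x,u))\ge c_1d^q(x)$.

*Proof.* Consider the seminorm
$$h^q(x):=\min_u\sup_{w\in\mathcal W_q^0}d^{w^+}(y_w(x,u)).$$
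Suppose that $h^q(x)=0$. Then some $u$ gives $y_w(x,u)\in E^{w^+}$ for all $w\in\mathcal W_q^0$.

Fix the sequence of modes of a segment, including $w^+$. The vector $y_w(x,u)$ is analytic in the switching times on the connected set $0<t_1<\dots<t_l<T_s$. It lies in $E^{w^+}$ on the nonempty open subset $t_1>(1-L/2)T_s$, and hence everywhere. Segments without interior switches already belong to $\mathcal W_q^0$.

Therefore $(\mathcal TU_k)^q(x)=0$ for all $k$, and $U_\infty^q(x)=d^q(x)<\infty$. Since $E$ is terminal, $x\in E^q$. The kernel of $h$ is thus contained in $E$, which gives $h\ge2c_1d$ for some $c_1>0$. ∎

We call such a step a *recovery round*. It has $G\ge\log c_1+\alpha T_s$ and $S\le-LT_s/2$.

The last lemma joins rounds with different prices. The price rises with the backlog $Z_j$ of excess mismatch.

**Lemma 3.9.** Let $\Theta>0$ and $\Delta:=\bar k\bar\varepsilon$. Consider consecutive rounds of at most $\bar k$ steps, with gains $G_j$ and excesses $S_j$. Suppose that round $j$ satisfies (10) with the price $\vartheta_j$, where
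$$Z_0:=0,\qquad \vartheta_j:=\min\{Z_j/\Delta^2,\Theta\},\qquad Z_{j+1}:=\max\{0,Z_j+S_j\}. \tag{11}$$
Then
$$\sum_{j<J}G_j\ge\frac J2+\max\Big\{0,\ \Theta Z_J-\frac{\Theta^2\Delta^2}2\Big\}. \tag{12}$$
Moreover, any run of consecutive steps within the first $J$ rounds has total excess at most $\max_{j\le J}Z_j+2\Delta$.

*Proof.* Define
$$\Psi(z):=\int_0^{\max\{z,0\}}\min\{s/\Delta^2,\Theta\}\,ds.$$
Its derivative has Lipschitz constant $\Delta^{-2}$, and $|S_j|\le\Delta$. Hence
$$\Psi(Z_{j+1})=\Psi(Z_j+S_j)\le\Psi(Z_j)+\vartheta_jS_j+\tfrac12\le\Psi(Z_j)+G_j-\tfrac12 .$$
Summing gives $\sum_{j<J}G_j\ge J/2+\Psi(Z_J)$. The function $\Psi$ is nonnegative and convex, so it lies above its tangent at $\Theta\Delta^2$. This proves (12).

For the last claim, (11) gives $S_i+\dots+S_{j-1}\le Z_j$. The two incomplete rounds at the ends of a run contribute at most $\Delta$ each. ∎

We can now prove the theorem.

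*Proof of Theorem 3.2.* **(a)** Take a certificate with rate $\alpha'>\alpha$ and apply Lemma 3.5. Let $z_0:=0$ and $z_{k+1}:=\max\{0,z_k+\varepsilon_k\}$. By (4), $0\le z_k\le f$. For $\omega>1$ put
$$\mathcal V_k:=\sum_{i=1}^\ell\omega^ie^{-\theta_iz_k}v_{i,k}.$$
This quantity lies between two positive multiples of $\|x_k\|$, with constants that depend only on the certificate, $\omega$, and $f$.

We have $z_{k+1}\ge z_k+\varepsilon_k$ and $\sum_{i<j}\omega^i\le\omega^j/(\omega-1)$. If $x_k\in\mathcal B(R)$, then (8) and (3) give
$$\mathcal V_{k+1}\le\Big(e^{-\alpha'T_s}+\frac{He^{f\max_i\theta_i}}{\omega-1}\Big)\mathcal V_k+H'(\delta\|x_k\|+r),\qquad H':=H\sum_i\omega^i .$$
Choose $\omega$ large and then $\delta$ small, so that $\mathcal V_{k+1}\le e^{-\alpha T_s}\mathcal V_k+H'r$. As long as the earlier samples lie in $\mathcal B(R)$, we obtain
$$\|x_k\|\le M_1\big(e^{-\alpha kT_s}\|x_0\|+r\big),$$
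with $M_1$ independent of $r$ and $R$. If $M\ge M_1$, the condition in (5) keeps all samples in $\mathcal B(R)$ by induction. Since $\|u_k\|\le H(2\|x_k\|+r)$, a larger $M$ covers the times between samples.

**(b)** Start with the zero family, which is invariant. Whenever a price extends the current family, replace the family by the one in Lemma 3.6. The sum of the dimensions increases each time, so we reach a terminal family $E$. If all $E^q$ were $\mathbb R^n$, the successive families would form a certificate with rate $\alpha>\alpha^*(L)$. Hence $E_*:=E^{q_0}$ is proper for some mode $q_0$. Take $\sigma(0)=q_0$. We may assume that $x(0)\notin E_*$.

Choose $\Theta>0$ with $\log c_1+\alpha T_s+\Theta LT_s/2\ge1$. Recovery rounds then satisfy (10) at price $\Theta$. Take $\bar k$ from Lemma 3.7 and set
$$f:=\Theta\Delta^2+3\Delta. \tag{13}$$

The opponent first plays recovery rounds up to a fixed sampling time $t_0\ge2(f+T_s)/L$. From $t_0$ on it follows (11). It plays a round from Lemma 3.7 when $\vartheta_j<\Theta$ and a recovery round when $\vartheta_j=\Theta$.

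The backlog does not increase when $Z_j\ge\Theta\Delta^2$, so $Z_j\le\Theta\Delta^2+\Delta$ for all $j$. The steps before $t_0$ have negative excess. Lemma 3.9 therefore gives (4). For $t\le t_0$, the definition of $\mathcal W_q^0$ gives $\mu(t,0)\le Lt/2$. For $t>t_0$,
$$\mu(t,0)\le Lt_0/2+f+T_s+L(t-t_0)\le Lt .$$
Thus $\sigma\in\Sigma_0(L,f)$.

By (12), the accumulated gain at the end of every round is bounded below by a constant independent of the inputs. This proves (7) at the ends of rounds. For any other $k$, replace $u_k,u_{k+1},\dots$ by zero and let the opponent use the same strategy. This does not change $x_k$. Some round then ends at an index $k'\in[k,k+\bar k]$, and $\|x_{k'}\|\le e^{\Lambda\bar kT_s}\|x_k\|$. Hence (7) holds at $k$ with a smaller $c$.

**(c)** If $\alpha^*(L)>0$, part (a) shows that $L$ is tolerable for static quantized controllers, and these are causal. Suppose that $L$ is tolerable for causal controllers with rate $\alpha>0$, but $\alpha^*(L)\le0$. Apply (b) with $\alpha/2$, take $M$ for the resulting $f$, and fix $x(0)\notin E_*$. Choosing $R$ large, we obtain for all $k$ and $r$
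$$c\,e^{-\alpha kT_s/2}\operatorname{dist}(x(0),E_*)\le M\big(e^{-\alpha kT_s}\|x(0)\|+r\big).$$
Letting $r\to0$ and then $k\to\infty$ gives a contradiction. ∎

### 3.3 The optimal ultimate bound

We next determine how the ultimate bound grows with the burst length.

**Definition 3.10.** The plant is *nondegenerate* if, for every $q$ and every $(x,u)\ne0$, the vectors $y_w(x,u)$, $w\in\mathcal W_q$, span $\mathbb R^n$.

**Proposition 3.11.** Let $|\mathcal P|\ge2$. If $m=1$, or if $\nu\ge2$ and $m\le n$, then Lebesgue-almost every plant is nondegenerate.

The proof is in Appendix A.

For a nondegenerate plant, an invariant family that contains a nonzero vector has $E^p=\mathbb R^n$ for all $p$, because $w^+$ is arbitrary. Every certificate therefore reduces to one of depth one.

For any plant, let $\theta^*(L)$ be the infimum of the prices of depth-one certificates for $L$ with positive rate, with $\inf\emptyset:=\infty$. This function is nondecreasing. For a nondegenerate plant it is finite on $(0,L^*)$, where it equals its left limit $\theta^*(L-)$ except at countably many points.

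We say that a causal controller has *dead zone $r$* if $u_k=0$ whenever $x_0,\dots,x_k\in\mathcal B(r)$. The controllers of [1] have a dead zone. Those of Lemma 3.5 have dead zone $r$ when used with the quantizer constructed in Section 2.2.

**Theorem 3.12.** Let $0<L<L^*$.

**(a)** For every $\theta>\theta^*(L)$ there are a map $\varphi$ and positive constants $\alpha,\delta,M$, all independent of $f,r,R$, with the following property. For every $(\delta,r,R)$-quantizer and every $\sigma\in\Sigma_0(L,f)$, the controller (2) achieves
$$\|x(t)\|\le M\big(e^{-\alpha t}\|x(0)\|+e^{\theta f}r\big)\qquad(t\ge0),$$
provided that $M(\|x(0)\|+e^{\theta f}r)\le R$.

**(b)** Suppose that the plant is nondegenerate, that some $A_p$ is not Hurwitz, and that $\alpha^*(1)<0$. For every $\theta\in(0,\theta^*(L-))$ there is $c>0$ with the following property. For all $f,T\ge0$ and every causal controller with dead zone $r>0$, there are $x(0)\in\mathcal B(r)$, $\sigma\in\Sigma_0(L,f)$, and $t\ge T$ such that
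$$\|x(t)\|\ge c\,e^{\theta f}r .$$

Under the assumptions of (b), and at every $L$ where $\theta^*$ is left-continuous, the least uniform ultimate bound for dead zone $r$ is therefore $re^{\theta^*(L)f+o(f)}$ as $f\to\infty$.

*Proof.* **(a)** Take a depth-one certificate with price $\theta_1\le\theta$ and rate $2\alpha>0$. The factor $e^{\theta_1\varepsilon_k}$ is bounded away from zero. For small $\delta$ and $x_k\in\mathcal B(R)$, inequalities (8) and (3) thus give
$$v_{1,k+1}\le e^{\theta_1\varepsilon_k}\big(e^{-\alpha T_s}v_{1,k}+H'r\big),$$
with $\delta$ and $H'$ independent of $f$. Iterating, and using (4) and $\sum_{i<k}\varepsilon_i\le0$, we obtain
$$v_{1,k}\le e^{-\alpha kT_s}v_{1,0}+\frac{H'e^{\theta f}r}{1-e^{-\alpha T_s}}.$$
The range condition and the times between samples are handled as in Theorem 3.2(a).

**(b)** Take $E=\{0\}$, $\alpha=0$, and $\Theta=\theta$. Choose $L'<L$ with $\Theta<\theta^*(L')$. Suppose that some $\vartheta\in[0,\Theta]$ extends $E$. Lemma 3.6 and nondegeneracy then give a depth-one certificate for $L$ with rate zero and price $\vartheta$. If $\vartheta=0$, it is also a certificate for the ratio $1$, contrary to $\alpha^*(1)<0$. If $\vartheta>0$, it is a certificate for $L'$ with rate $\vartheta(L-L')>0$, contrary to $\vartheta<\theta^*(L')$. Hence Lemma 3.7(ii) applies.

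The matrix $A_p$ has an eigenvalue with nonnegative real part. A nonzero real or imaginary part of an eigenvector gives a real vector $\xi\ne0$ with $\|e^{-A_ps}\xi\|\le1$ for all $s\ge0$, after scaling. Choose a sampling time $t_0\ge\max\{T,(f+T_s)/L\}$. Let $\sigma=p$ on $[0,t_0]$ and $x(0)=re^{-A_pt_0}\xi$. The state stays in the dead zone on $[0,t_0]$, so $x(t_0)=r\xi$.

From $t_0$ on, the opponent plays the rounds of Lemma 3.7 with the prices (11). It stops switching at the first $J$ with $Z_J>f-3\Delta$. If $J=0$, the signal is constant. Otherwise all backlogs are at most $f-2\Delta$, and Lemma 3.9 gives (4). Moreover, $\mu(t,0)\le f+T_s+L(t-t_0)\le Lt$ for $t>t_0$. Thus $\sigma\in\Sigma_0(L,f)$.

If no such $J$ exists, (12) shows that the state is unbounded. If it does, then at the end of the first $J$ rounds (12) gives
$$\|x(t)\|\ge r\|\xi\|\exp\big(\theta f-3\theta\Delta-\theta^2\Delta^2/2\big).\qquad∎$$

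We now compare these quantities with the constants of [1].

**Proposition 3.13.** Let $\nu=1$ and let the hypotheses of [1, Theorem 3.8] hold, with Lyapunov function $x^\top Px$. Suppose that its level on the outer ellipsoid is at least $e^{C_PT_s}$ times its level on the inner one. Then $L^*\ge C_P/(C_P+D_P)$, and every $L$ with $0<L<C_P/(C_P+D_P)$ satisfies
$$\theta^*(L)\le\frac{D_P}{2(1-L)}<\frac{C_P+D_P}2 .$$

*Proof.* Let $V(x):=(x^\top Px)^{1/2}$. Take $x$ on the boundary of the outer ellipsoid and $u=K_qQ(x)$. By the assumption on the levels, the bound with decay rate $C_P$ holds on the whole matched part of a segment. The growth bound [1, Theorem 3.5] holds on the rest. Hence
$$V(y_w(x,u))\le e^{(D_P\mu(w)-C_P(T_s-\mu(w)))/2}\,V(x).$$
Scaling $(x,u)$ gives such an input for every $x$.

Let $D_P/(2(1-L))<\theta<C_P/(2L)$, which is a nonempty range. Put $\alpha:=\min\{C_P/2-\theta L,\ \theta(1-L)-D_P/2\}>0$. Then
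$$\tfrac12\big(D_P\mu-C_P(s-\mu)\big)\le-\alpha s+\theta(\mu-Ls)\qquad(0\le\mu\le s), \tag{14}$$
as one checks at $\mu=0$ and $\mu=s$. With $s=T_s$, this is a depth-one certificate with rate $\alpha$ and price $\theta$. The strict inequality in the statement is equivalent to $L<C_P/(C_P+D_P)$. ∎

Inequality (14) also improves the bound for the loop of [1] itself. Using it along each excursion from the inner ellipsoid in [1, Lemma 3.12] replaces $\kappa=e^{(C_P+D_P)f/2}$ by $e^{\theta f}$.

The next proposition shows that the number of levels has the optimal order. It also limits what a controller can gain from being designed for one known burst length.

**Proposition 3.14.** (i) Suppose that $A_p$ is not Hurwitz, and fix $M\ge1$ and $\alpha>0$. A causal controller that achieves (5) for $\sigma\equiv p$ uses at least $c\log(R/r)-c'$ input values, where $c>0$ and $c'$ do not depend on $r$, $R$, or the controller.

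(ii) For a nondegenerate plant, Theorem 3.2(b) holds with $E_*=\{0\}$ and $f=O\big((\alpha-\alpha^*(L))^{-2}\big)$ as $\alpha\downarrow\alpha^*(L)$. Thus no causal controller has a decay rate on $\Sigma_0(L,f)$ above $\alpha^*(L)+O(f^{-1/2})$.

(iii) For a nondegenerate plant with $\alpha^*(1)<0$, we have $\alpha^*(L)<0$ for every $L\in(L^*,1]$.

The proof is in Appendix B.

## 4. An Exact Average Dwell-Time Condition

Let $N_\sigma(t,s)$ be the number of switches in $(s,t]$. A signal has average dwell time $\tau$ and chatter bound $N_0$ if $N_\sigma(t,s)\le N_0+(t-s)/\tau$ for all $t>s\ge0$ [14].

Each switch causes at most $T_s$ of mismatch, so Theorem 3.2(a) applies whenever $\tau>T_s/L^*$. This reduction can lose much, because switches at sampling times cause no mismatch. We obtain an exact condition by charging for the switches themselves.

In this section $\nu<\infty$. Let $\#(w)$ be the number of switches of $w$ in $(0,T_s]$, and redefine
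$$\varepsilon(w):=\#(w)-T_s/\tau,\qquad\bar\varepsilon:=\nu+1+T_s/\tau .$$
The average dwell-time condition implies (4) with $f=N_0$. Conversely, (4) implies it with $N_0=f+2T_s/\tau$. Let $\alpha^\#(\tau)$ be the supremum of the rates of certificates for this excess. It is nondecreasing in $\tau$. The excess now depends on $w^+$, so the seminorms of different modes act as multiple Lyapunov functions.

**Theorem 4.1.** Let $\nu<\infty$.

**(a)** If $0<\alpha<\alpha^\#(\tau)$, the conclusion of Theorem 3.2(a) holds for signals with average dwell time $\tau$, with the chatter bound in place of $f$.

**(b)** If $\alpha>\alpha^\#(\tau)$ and $0<\tau'<\tau$, the conclusion of Theorem 3.2(b) holds for signals with average dwell time $\tau'$ and some fixed chatter bound.

Define tolerability of an average dwell time as in Definition 2.1, and put $\tau^*:=\inf\{\tau:\alpha^\#(\tau)>0\}$. Then every $\tau>\tau^*$ is tolerable for static quantized controllers, and no $\tau<\tau^*$ is tolerable for causal controllers.

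Among Lemmas 3.4–3.9, only Lemma 3.8 uses more about the excess than its boundedness. The following replacement is proved in Appendix C.

**Lemma 4.2.** Let $E$ be terminal for the excess of this section. There are $b_0\ge0$ and constants $c_k>0$ such that, for every $k\ge1$ and every position outside $E$, the opponent can force a round of exactly $k$ steps with $S\le b_0$ and $G\ge\log c_k+\alpha kT_s$.

*Proof of Theorem 4.1.* The proof of (a) is that of Theorem 3.2(a).

For (b), construct as before a family $E$ that is terminal for $\tau$ and has a proper member. Passing to $\tau'$ lowers every excess by $T_s(1/\tau'-1/\tau)$. This can only increase the $U_k$, so $E$ remains terminal. For a fixed large $k$, the rounds of Lemma 4.2 have excess at most $-1$ with respect to $\tau'$. They therefore satisfy (10) at a sufficiently high price $\Theta$.

Use them as the recovery rounds in the proof of Theorem 3.2(b), with $\bar k\ge k$ and $t_0=0$. This gives (4) and (7). The statement about $\tau^*$ follows as in Theorem 3.2(c). ∎

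The usual deadbeat construction gives an explicit bound on $\tau^*$.

**Proposition 4.3.** Suppose that every sampled pair $\big(e^{A_qT_s},\int_0^{T_s}e^{A_qs}B_q\,ds\big)$ is controllable. Then $\alpha^\#(\tau)=\infty$ for all $\tau>nT_s$, and the certificates use linear gains $u=K_qx$.

*Proof.* Choose $K_q$ so that the sampled closed-loop matrix $F_q$ satisfies $F_q^n=0$. For $\rho\ge1$ put
$$V^q(x):=\sum_{j=0}^{n-1}\rho^j\|F_q^jx\|.$$
If $\#(w)=0$, then $V^{w^+}(y_w(x,K_qx))\le\rho^{-1}V^q(x)$. For every other segment, the left-hand side is at most $H\rho^{n-1}V^q(x)$, with $H\ge1$ independent of $\rho$. With $e^\theta:=H\rho^n$, it is at most $\rho^{-1}e^{\theta\#(w)}V^q(x)$ in both cases. This is (6) with
$$e^{\alpha T_s}=H^{-T_s/\tau}\rho^{\,1-nT_s/\tau},$$
which tends to infinity with $\rho$. ∎

## 5. Numerical Examples

**A slowly sampled plant.** Consider $\dot x=ax+b_\sigma u$ with $b_1=1$, $b_2=-1$, $e^{aT_s}=2$, and $\nu=1$. The growth estimate of [1] requires $\alpha_0(e^{aT_s}-1)/a<1$, where $\alpha_0$ bounds $|b_pK_qQ(x)|/|x|$. Decay of the Lyapunov function requires $\alpha_0>a$. The result of [1] therefore applies to no choice of gains and quantizer.

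Write $b_qu=-agx$. A segment with mismatch time $sT_s$ multiplies the state by
$$h_g(s)=2-g\,(3-2^{s+1}).$$
The plant is nondegenerate. By Remark 3.3, a certificate with rate $\alpha$ exists exactly when some $g$ and $\vartheta\ge0$ satisfy
$$|h_g(s)|\le e^{-\alpha T_s+\vartheta(s-L)}\qquad(0\le s<1). \tag{15}$$

For a lower bound on $L^*$, take $g=2.2$. Then $h_g(s)=4.4\cdot2^s-4.6$, which equals $1$ at $s_1=\log_2(14/11)>0.347$. Where $h_g>0$, its logarithm is concave, with slope $\vartheta=5.6\log2$ at $s_1$. Where $h_g\le0$, we have $|h_g|\le0.2<e^{-\vartheta s_1}$. Hence $|h_g(s)|\le e^{\vartheta(s-s_1)}$ throughout, and $L^*\ge s_1$.

For an upper bound, suppose that (15) holds with $L=0.365$ and $\alpha>0$. Taking $s=L$ gives $g>2.35$, so $|h_g(0)|>0.35$. At $s=\log_2(3/2)$ we have $h_g=2$, which gives $\vartheta>3.15$. Taking $s=0$ now gives $|h_g(0)|<0.32$, a contradiction. Thus
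$$0.347<L^*\le0.365 .$$
The point $s=\log_2(3/2)$ also shows that $\alpha^*(1)<0$. By Proposition 3.14(iii), any ratio above $0.365$ allows bursts of bounded length that drive every causal controller to divergence.

**The plant of [1].** Let $T_s=0.025$ and
$$A_1=\frac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad B_1=\frac16\begin{bmatrix}-4\\3\end{bmatrix},\quad A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$
For this plant, [1] certifies the dwell time $76T_s=1.9$.

We have $\det[B_1\ A_1B_1]=-7/36$ and $\det[B_2\ A_2B_2]=5$. The eigenvalues of $A_1$ are real, and those of $A_2$ differ by $i\sqrt{19}$, with $\sqrt{19}\,T_s<2\pi$. Sampling therefore preserves controllability. By Proposition 4.3 and Theorem 4.1, linear gains and a finite-level static quantizer tolerate every *average* dwell time above $2T_s=0.05$. This design uses deadbeat gains, and its quantizer accuracy and overshoot differ from those in [1].

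## 6. Concluding Remarks

We have characterized the mismatch ratios for which a sampled-data switched linear system can be made ultimately bounded with a decay rate independent of the burst length. For this objective, finite-level static quantizers tolerate as much mismatch as any causal controller with the same sampler and hold. The same is true of the average dwell-time threshold when the number of switches per interval is bounded. Under the assumptions of Theorem 3.12, static quantizers also attain the optimal growth exponent of the ultimate bound for all but countably many subcritical ratios.

We have not given an efficient algorithm for computing $L^*$ or $\tau^*$. The exact threshold for a prescribed coarse quantizer, or for a single short burst length, is also not determined here.

## Appendix

### A. Proof of Proposition 3.11

For $p\ne q$, let $\lambda_i,\Pi_i$ and $\lambda_j',\Pi_j'$ be the eigenvalues and spectral projections of $A_p$ and $A_q$. Outside a null set of plants, the following hold for all such pairs.

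- The $1+n+n^2$ numbers $0$, $\lambda_i$, $\lambda_i-\lambda_j'$ are distinct. In particular, both matrices are invertible and all the projections have rank one.
- $\Pi_i\Pi_j'\ne0$ and $\Pi_j'\Pi_i\ne0$ for all $i,j$.
- $\Xi:=A_p^{-1}B_p-A_q^{-1}B_q$ is injective, and $\Pi_i\Xi\ne0$ for all $i$.

Suppose that $v\ne0$ is orthogonal to $y_w(x,u)$ for all $w\in\mathcal W_q$. Put $\xi:=e^{A_qT_s}(x+A_q^{-1}B_qu)$. A single switch to $p$ at time $T_s-s$ gives
$$v^\top\big[e^{A_ps}(e^{-A_qs}\xi+\Xi u)-A_p^{-1}B_pu\big]=0\qquad(0<s<T_s).$$
Distinct exponentials are linearly independent, so $v^\top\Pi_i\Pi_j'\xi=0$ and $v^\top\Pi_i\Xi u=0$ for all $i,j$. Choose $i$ with $v^\top\Pi_i\ne0$. Since the projections have rank one, $\Pi_j'\xi=0$ for all $j$, and hence $\xi=0$. If $m=1$, the second identity gives $u=0$.

If $\nu\ge2$, use the modes $q,p,q$, with the last two lasting $s$ and $s'$. Since $\xi=0$,
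$$v^\top\big[e^{A_qs'}(e^{A_ps}-I)\Xi u-A_q^{-1}B_qu\big]=0.$$
Thus $v^\top\Pi_j'\Pi_i\Xi u=0$ for all $i,j$. The same argument gives $\Xi u=0$, so $u=0$.

In both cases, $\xi=0$ and $u=0$ imply $x=0$. ∎

### B. Proof of Proposition 3.14

(i) Let $v$ be a unit left eigenvector of $A_p$ for an eigenvalue with nonnegative real part. Then $\eta_k:=v^*x_k$ satisfies $\eta_{k+1}=\lambda\eta_k+\gamma(u_k)$, where $|\lambda|\ge1$ and $\gamma$ is linear. Fix $k_1$ with $Me^{-\alpha k_1T_s}\le1/8$.

For $8Mr\le s\le R/(2M)$, choose a real $x_0$ with $\|x_0\|=s$ and $|\eta_0|\ge s/2$. By (5), $|\eta_k|\le2Ms$ for all $k$, and $|\eta_{k_1}|\le s/4$. Since $|\eta_{k+1}|\ge|\eta_k|-|\gamma(u_k)|$, some input satisfies
$$\frac s{4k_1}\le|\gamma(u_k)|\le2M(1+|\lambda|)s .$$
These intervals are disjoint when $s$ runs through a geometric progression with a large fixed ratio. Counting its terms proves the claim.

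(ii) The terminal family in the proof of Theorem 3.2(b) is zero by nondegeneracy, so $d=\|\cdot\|$. Write $\mathcal T_\alpha$ for (9) and $\alpha^*$ for $\alpha^*(L)$. For a family of seminorms, put $|W|:=\max_p\max_{\|y\|=1}W^p(y)$.

By nondegeneracy and compactness, there is $\gamma>0$ with $\sup_{w\in\mathcal W_q}|v^\top y_w(x,u)|\ge\gamma\|v\|\|x\|$ for all $q,v,x,u$. A supporting functional gives $p$ and $v$ with $\|v\|=|W|$ and $W^p(y)\ge|v^\top y|$ for all $y$. Taking $w^+=p$ in (9), we obtain
$$\mathcal T_\alpha W\ge\gamma e^{(\alpha-\theta)T_s}|W|\,d. \tag{16}$$
In particular, every $\mathcal T_\alpha^jd$ is a family of norms.

Suppose that $|\mathcal T_\alpha^kd|\le1$ for some $k\ge1$. Let $V$ be the largest family of seminorms below all $\mathcal T_\alpha^jd$ with $0\le j<k$. It consists of norms. By monotonicity and $\mathcal T_\alpha^kd\le d$, the family $\mathcal T_\alpha V$ also lies below all of them. Thus $\mathcal T_\alpha V\le V$, which is a certificate with rate $\alpha$. This is impossible for $\alpha>\alpha^*$. Letting $\alpha\downarrow\alpha^*$ gives $|\mathcal T_{\alpha^*}^kd|\ge1$ for all $k$ and $\theta$.

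The constant $c_1$ of Lemma 3.8 does not depend on $\alpha$ here, so one $\Theta$ serves all $\alpha>\alpha^*$. For $\theta\le\Theta$ and $k\ge1$, (16) gives
$$U_k\ge\mathcal T_\alpha^kd\ge e^{(\alpha-\alpha^*)kT_s}\gamma e^{(\alpha^*-\Theta)T_s}d .$$
Hence $U_{\bar k}\ge3d$ with $\bar k=O(1/(\alpha-\alpha^*))$, and (13) gives the bound on $f$.

(iii) A depth-one certificate for $L$ with rate $\alpha$ and price $\theta$ is a certificate for any $L'$ with rate $\alpha+\theta(L-L')$. So $\alpha^*(\cdot)$ is a supremum of affine functions and is convex. Given $L>L^*$, choose $L_0\in(L^*,L)$. Then $\alpha^*(L_0)\le0$ and $\alpha^*(1)<0$, and convexity gives $\alpha^*(L)<0$. ∎

### C. Proof of Lemma 4.2

Define families of seminorms by $Y_{k,b}:=0$ for $b<0$ and, for $b\ge0$,
$$Y_{0,b}:=d,\qquad Y_{k+1,b}^q(x):=\min_u\sup_{w\in\mathcal W_q}Y_{k,\,b-\varepsilon(w)}^{w^+}\big(y_w(x,u)\big).$$
Let $X_{k,b}$ be the family of their kernels. For $b\ge0$, we have $x\in X_{k+1,b}^q$ exactly when some $u$ gives
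$$y_w(x,u)\in X_{k,\,b-\varepsilon(w)}^{w^+}\qquad(w\in\mathcal W_q). \tag{17}$$
By induction, these families contain $E$, increase with $k$, and decrease with $b$. By finite dimensionality, $\bigcup_kX_{k,b}$ equals a fixed family $X$ for all $b\ge b_1$, for some $b_1\ge0$. Put $b_0:=b_1+2\bar\varepsilon$ and choose $k_0\ge1$ with $X_{k_0,b_0}=X$.

We claim that $X=E$. Starting in $X$, let the controller act in phases. Let $s_j$ be the excess accumulated in the first $j$ steps of a phase. The controller uses (17) to keep the state in $X_{k_0-j,\,b_0-s_j}$. The phase ends as soon as $j=k_0$ or $s_j>\bar\varepsilon$. At that time $b_0-s_j\ge b_1$, so the state is still in $X$. If $j=k_0$, the state is in $E$, and the controller keeps it there. Otherwise a new phase begins.

The excess takes finitely many values, so only finitely many pairs $(k,b)$ occur. For each of them, choose the input in (17) linearly in $x$ and so that it maps $E$ into $E$. Then $d$ grows by at most a fixed factor $H\ge1$ per step.

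Consider the quantity $\pi_jd^{q_j}(x_j)$ of Lemma 3.7. A phase that ends outside $E$ multiplies it by at most $(He^{|\alpha|T_s})^{k_0}e^{-\theta\bar\varepsilon}$. Fix $\theta$ so large that this factor is at most one. Within a phase, the quantity grows by at most a constant factor. It is therefore bounded uniformly over all answers of the opponent. By Lemma 3.7(i), $U_\infty$ is finite on $X$. Since $E$ is terminal, $X=E$.

It follows that $Y_{k,b_0}$ has kernel $E$ for every $k$, so $Y_{k,b_0}\ge2c_kd$ for some $c_k>0$. From a position $(q,x)$ outside $E$, the recursion lets the opponent maintain
$$Y_{k-j,\,b_0-s_j}^{q_j}(x_j)>c_kd^q(x)\qquad(0\le j\le k),$$
where $s_j$ is now the excess since the start of the round. At $j=k$, positivity forces $s_k\le b_0$, and the inequality becomes $d^{q_k}(x_k)>c_kd^q(x)$. ∎

## References

[1] M. Wakaiki and Y. Yamamoto, "Stability analysis of sampled-data switched systems with quantization," *Automatica*, vol. 69, 2016. Statement numbers refer to arXiv:1509.00540.

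[2] G. Zhai, B. Hu, K. Yasuda, and A. N. Michel, "Stability analysis of switched systems with stable and unstable subsystems: An average dwell time approach," *Int. J. Systems Science*, vol. 32, 2001.

[3] J. Yan, X. Wang, Y. Xia, and H. Yang, "Practical stability analysis of sampled-data switched systems with quantization and delay," *Int. J. Robust Nonlinear Control*, pp. 5267–5289, 2020.

[4] D. Liberzon, "Finite data-rate feedback stabilization of switched and hybrid linear systems," *Automatica*, vol. 50, 2014.

[5] G. Yang and D. Liberzon, "Feedback stabilization of switched linear systems with unknown disturbances under data-rate constraints," *IEEE Trans. Automat. Control*, vol. 63, 2018.

[6] G. O. Berger and R. M. Jungers, "Finite data-rate feedback stabilization of continuous-time switched linear systems with unknown switching signal," arXiv:2009.04715, 2020.

[7] J. Hu, J. Shen, and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Automat. Control*, vol. 62, pp. 3820–3834, 2017.

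[8] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709, 2026.

[9] M. Della Rossa and A. Tanwani, "Converse Lyapunov results for stability of switched systems with average dwell-time," arXiv:2405.03560, 2024.

[10] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[11] N. Elia and S. K. Mitter, "Stabilization of linear systems with limited information," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[12] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[13] Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich, and J.-F. Raskin, "The complexity of multi-mean-payoff and multi-energy games," *Information and Computation*, vol. 241, 2015.

[14] J. P. Hespanha and A. S. Morse, "Stability of switched systems with average dwell-time," in *Proc. 38th IEEE Conf. Decision and Control*, 1999.
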